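# A short proof of the oracle inequality for clustering and variable selection with categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives an elementary proof of the oracle inequality of Bontemps and Toussile (2013) for penalized maximum likelihood selection of the number of components and the relevant variables in a multivariate multinomial mixture. The square root of the likelihood ratio is averaged over the parameter set, and the average is bounded below by shrinking that set toward the estimator. No entropy bound, discretization, chaining or general model selection theorem is used. The argument also strengthens the result: a penalty of $(4\ln n+10)/n$ per free parameter suffices, the leading constant is $1$, and the condition linking the numbers of variables and categories disappears.

## 1. Introduction

This article concerns unsupervised classification of categorical multivariate data by latent class models (Goodman, 1974). The population is described as a mixture of $K$ clusters that differ only on a subset $S$ of the observed variables, and both $K$ and $S$ are chosen from the data. Toussile and Gassiat (2009) proved that BIC type criteria make this choice consistently. Bontemps and Toussile (2013, Theorem 1) then obtained a non-asymptotic oracle inequality, which holds even when the true distribution lies in none of the models.

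Their proof applies Theorem 7.11 of Massart (2007), which rests on chaining with brackets. It requires the bracketing entropy of simplices, products, mixtures and genotype distributions, following Genovese and Wasserman (2000). It then bounds an entropy integral and the solution of a fixed point equation. Maugis and Michel (2011) and Derman and Le Pennec (2017) use the same methodology for other mixture models.

We take a direct route that combines two known ideas. The first is that the expected square root of a likelihood ratio is a power of the Hellinger affinity. This identity underlies the risk bounds of Barron and Cover (1991) and Li (1999) for countable models. Barron, Huang, Li and Luo (2008) and Chatterjee and Barron (2014) extend those bounds to continuous parameters, provided that a suitable countable cover is constructed. Closest to the present work, Zhang (2006) integrates the identity against a prior to bound the risk of randomized estimators. Studying a given estimator through a distribution concentrated near it is also customary in PAC-Bayesian analysis (see Catoni, 2007).

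The second idea comes from the analysis of universal portfolios by Blum and Kalai (1999). A small copy of a simplex, shrunk toward one of its points, has a known volume, and all its elements nearly dominate that point coordinatewise. Hazan, Agarwal and Kale (2007) use such copies in online optimization. Compton et al. (2026) use them to bound the local Hellinger entropy of mixtures of fixed densities.

The contribution of this article is to observe that these two ideas prove the whole oracle inequality. The probabilities of a latent class model are polynomials with nonnegative coefficients in the parameter, of degree at most three times the dimension. Coordinatewise domination therefore controls both the likelihood and the Hellinger distance, and no cover has to be constructed or counted.

Section 2 sets out the models and the estimator. Section 3 states and proves the oracle inequality. The Appendix contains the shrinking argument. None of the results cited above is used in the proof.

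## 2. Models and methods

### 2.1. Framework

An observation is a vector $x=(x^l)_{1\le l\le L}$, whose $l$-th variable has $A_l\ge2$ categories. In Case 1, $x^l$ is an element of $\{1,\dots,A_l\}$. In Case 2, which describes genotypes, $x^l$ is an unordered pair of possibly equal elements of this set. In both cases the set $\mathcal X$ of possible observations is finite. We observe an iid sample $X_1,\dots,X_n$, $n\geq1$, from an arbitrary distribution $P_0$ on $\mathcal X$.

Write $\mathbb S_{r-1}$ for the simplex of probability vectors of length $r$. A vector $a\in\mathbb S_{A_l-1}$ defines a distribution $f_a$ for the $l$-th variable:

$$
\text{Case 1: } f_a(j)=a_j,\qquad\qquad \text{Case 2: } f_a(\{j,j'\})=(2-\mathbf 1_{j=j'})\,a_ja_{j'} .
$$

A model index is a pair $m=(K,S)$, where either $K=1$ and $S=\emptyset$, or $K\ge2$ and $\emptyset\ne S\subset\{1,\dots,L\}$. The associated distributions are

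$$
P_{m,\theta}(x)=\Big[\sum_{k=1}^K\pi_k\prod_{l\in S}f_{\alpha_{k,l}}(x^l)\Big]\prod_{l\notin S}f_{\beta_l}(x^l), \tag{1}
$$

where $\theta=(\pi,\alpha,\beta)$ belongs to

$$
\Theta_m=\mathbb S_{K-1}\times\Big[\prod_{l\in S}\mathbb S_{A_l-1}\Big]^K\times\prod_{l\notin S}\mathbb S_{A_l-1}.
$$

This set is compact and convex, and its dimension is

$$
D_m=K-1+K\sum_{l\in S}(A_l-1)+\sum_{l\notin S}(A_l-1)\ \ge\ K-1+L. \tag{2}
$$

Let $\mathcal C$ be any nonempty set of model indices. For each $m\in\mathcal C$, let the model $\mathcal M_m$ be any nonempty subset of $\{P_{m,\theta}:\theta\in\Theta_m\}$. This covers the full models. It also covers the setting of Bontemps and Toussile (2013), who restrict $K$ to be at most $n$ and require the coordinates of $\alpha$ and $\beta$ to be at least a threshold $\varepsilon$.

### 2.2. Penalized maximum likelihood

For a distribution $Q$ on $\mathcal X$, let

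$$
\gamma_n(Q)=-\frac1n\sum_{i=1}^n\ln Q(X_i)\in[0,\infty].
$$

Given $\rho\ge0$, an estimator $\widehat P_m\in\mathcal M_m$ is a $\rho$-MLE if $\gamma_n(\widehat P_m)\le\gamma_n(Q)+\rho$ for all $Q\in\mathcal M_m$. Given a penalty $\mathrm{pen}_n:\mathcal C\to\mathbb R_+$, the selected index $\widehat m$ is a minimizer over $\mathcal C$ of

$$
\mathrm{crit}(m)=\gamma_n(\widehat P_m)+\mathrm{pen}_n(m).
$$

The loss is the squared Hellinger distance

$$
h^2(P,Q)=\sum_x\Big(\sqrt{P(x)}-\sqrt{Q(x)}\Big)^2=2-2\sum_x\sqrt{P(x)Q(x)}. \tag{3}
$$

The bias of a model is $\mathrm{KL}(P_0,\mathcal M_m)=\inf_{Q\in\mathcal M_m}\mathrm{KL}(P_0,Q)$, where $\mathrm{KL}(P_0,Q)=\mathrm E_{P_0}[\gamma_n(Q)-\gamma_n(P_0)]$ is the Kullback-Leibler divergence.

Throughout, we consider only the finitely many samples of positive probability. Thus $\gamma_n(P_0)$ is finite, and every function of the sample is measurable.

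## 3. Non-asymptotic risk bound

### 3.1. Main result

**Theorem 1.** *In Case 1 or Case 2, let $(\widehat P_m)_{m\in\mathcal C}$ be $\rho$-MLEs, and suppose that*

$$
\mathrm{pen}_n(m)\ge(4\ln n+10)\,\frac{D_m}{n}\qquad\text{for all } m\in\mathcal C. \tag{4}
$$

*Then $\mathrm{crit}$ attains its minimum over $\mathcal C$. For any choice of minimizer $\widehat m$ and any distribution $P_0$,*

$$
\mathrm E_{P_0}\big[h^2(P_0,\widehat P_{\widehat m})\big]\le\inf_{m\in\mathcal C}\big(\mathrm{KL}(P_0,\mathcal M_m)+\mathrm{pen}_n(m)\big)+\rho . \tag{5}
$$

Some comments are in order.

- Theorem 1 of Bontemps and Toussile (2013) asserts that there are absolute constants $\kappa$ and $C$ with the following property. If
$$
\mathrm{pen}_n(m)\ge\kappa\left(5+\sqrt{\max\Big(\frac{\ln n+\ln L}2,\ \frac{\ln2}2+\ln L\Big)}\right)^2\frac{D_m}n
$$
for all $m$, then $\widehat m$ exists, and the risk is at most $C$ times the sum of the right side of (5) and $(3/4)^L/n$. The square in this condition is at least $25+\frac12\ln n$, so the condition implies (4) when $\kappa=8$. **Their theorem therefore follows with $\kappa=8$ and $C=1$.**

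- Their statement also assumes that $4\sqrt{L\max_lA_l}$ is at most $2^{L+1}-1$ in Case 1, and at most $2^{2L+1}-1$ in Case 2. This assumption is not needed here. Neither are the terms in $\ln L$ or the remainder $(3/4)^L/n$.

- The leading constant $1$ in (5) cannot be lowered. Take Case 1 with all $A_l=2$ and a small threshold $\varepsilon$, let $P_0$ be the point mass at some $x_0$, and put $p=(1-\varepsilon)^L$. The largest value of $Q(x_0)$ in each model is $p$, so the risk is at least $2(1-\sqrt p)$. With $\rho=0$ and equality in (4), the right side of (5) tends to $\ln(1/p)$ as $n\to\infty$. The ratio of these two quantities tends to $1$ as $\varepsilon\to0$.

### 3.2. A general tool

For a distribution $Q$ on $\mathcal X$, let

$$
\Delta(Q)=h^2(P_0,Q)-\big(\gamma_n(Q)-\gamma_n(P_0)\big)\in[-\infty,\infty)
$$

be the amount by which the loss of $Q$ exceeds its excess contrast. The following lemma is the classical affinity bound mentioned in the introduction.

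**Lemma 1.** *For every fixed distribution $Q$ on $\mathcal X$, $\ \mathrm E_{P_0}\big[e^{n\Delta(Q)/2}\big]\le1$.*

*Proof.* Write $h^2=h^2(P_0,Q)$. Then

$$
e^{n\Delta(Q)/2}=e^{nh^2/2}\prod_{i=1}^n\sqrt{Q(X_i)/P_0(X_i)} .
$$

The $n$ square roots are independent. By (3), each has expectation $1-h^2/2\le e^{-h^2/2}$. $\square$

### 3.3. Proof of Theorem 1

To pass from a fixed $Q$ to an estimator, we show that each value of $\Delta$ is nearly matched on a set of parameters that is not too small. Let $\nu_m$ be the uniform probability on $\Theta_m$, that is, normalized $D_m$-dimensional volume. The next result is proved in Appendix A.

**Proposition 1.** *For every $m$ and every $\theta\in\Theta_m$, there is a compact set $B\subset\Theta_m$ with $\nu_m(B)\ge(2n^2)^{-D_m}$ such that, for every sample,*

$$
\Delta(P_{m,\theta'})\ge\Delta(P_{m,\theta})-\frac{7D_m}{n}\qquad\text{for all }\theta'\in B .
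$$

We give model $m$ the weight $2^{-D_m}$, as Bontemps and Toussile (2013) do. By (2),

$$
\sum_{m\in\mathcal C}2^{-D_m}\le2^{-L}\Big(1+(2^L-1)\sum_{K\ge2}2^{1-K}\Big)=1 .
$$

Define

$$
W=\sum_{m\in\mathcal C}2^{-D_m}\int_{\Theta_m}e^{n\Delta(P_{m,\theta'})/2}\,\nu_m(d\theta').
$$

The integrands are continuous, and positive wherever all coordinates of $\theta'$ are positive, so $W>0$. Lemma 1 and Tonelli's theorem give $\mathrm E_{P_0}[W]\le1$. Hence $\ln W$ is finite, and Jensen's inequality gives

$$
\mathrm E_{P_0}[\ln W]\le0. \tag{6}
$$

Now let $m\in\mathcal C$ and $P=P_{m,\theta}\in\mathcal M_m$. In the definition of $W$, keep only the term $m$ and restrict the integral to the set $B$ of Proposition 1. This gives

$$
W\ge(4n^2)^{-D_m}\exp\Big(\frac{n\Delta(P)-7D_m}{2}\Big).
$$

Since $2\ln(4n^2)+7\le4\ln n+10$, condition (4) yields

$$
\Delta(P)\le\mathrm{pen}_n(m)+\frac2n\ln W\qquad\text{for all } m\in\mathcal C \text{ and } P\in\mathcal M_m. \tag{7}
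$$

This inequality holds for every sample, so it applies when $m$ and $P$ depend on the data.

Next, $\mathrm{crit}(m)\ge10D_m/n$ because $\gamma_n\ge0$. By (2), the set $\{m:\mathrm{crit}(m)\le c\}$ is therefore finite for every real $c$, and a minimizer $\widehat m$ exists.

Finally, fix $m\in\mathcal C$ and $Q\in\mathcal M_m$. Apply (7) to $\widehat P_{\widehat m}$, then use the definitions of $\widehat m$ and $\widehat P_m$:

$$
\begin{aligned}
h^2(P_0,\widehat P_{\widehat m})&\le\mathrm{crit}(\widehat m)-\gamma_n(P_0)+\frac2n\ln W\\
&\le\gamma_n(Q)-\gamma_n(P_0)+\mathrm{pen}_n(m)+\rho+\frac2n\ln W .
\end{aligned}
$$

By (6), the last line has expectation at most $\mathrm{KL}(P_0,Q)+\mathrm{pen}_n(m)+\rho$. Taking the infimum over $Q$ and $m$ proves (5). $\square$

## 4. Conclusion

The oracle inequality for choosing the clusters and the variables follows from one expectation and one volume computation. Apart from the summability of the weights, the proof uses only that each parameter set is a compact convex set of nonnegative vectors, and that the probabilities are polynomials of controlled degree with nonnegative coefficients. For this reason mixtures, products and genotypes need no separate treatment.

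Two limitations of the original result remain. The risk is measured in Hellinger distance, while the bias is measured in Kullback-Leibler divergence. Also, the penalty (4) is about eight times the BIC penalty for large $n$. It is a sufficient condition and does not replace data-driven calibration in practice.

## Appendix A: Shrinking the parameter set

*Proof of Proposition 1.* Let $t=1/(n^2+1)$ and

$$
B=(1-t)\theta+t\,\Theta_m .
$$

By convexity, $B\subset\Theta_m$. Since $B$ is a copy of $\Theta_m$ scaled by $t$, we have $\nu_m(B)=t^{D_m}\ge(2n^2)^{-D_m}$.

Let $\theta'\in B$, and write $P=P_{m,\theta}$ and $Q=P_{m,\theta'}$. Since $1-t=(1+n^{-2})^{-1}\ge e^{-1/n^2}$, we have $\theta'\ge e^{-1/n^2}\theta$ coordinatewise. For each $x$, expression (1) is a polynomial in the coordinates of $\theta$ with nonnegative coefficients. Its degree is at most $2L+1\le3D_m$. Therefore

$$
Q(x)\ge e^{-\delta}P(x)\quad\text{for all }x\in\mathcal X,\qquad\text{where }\delta=3D_m/n^2 .
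$$

It follows that

$$
\gamma_n(Q)\le\gamma_n(P)+\delta\qquad\text{and, by (3),}\qquad h^2(P,Q)\le2-2e^{-\delta/2}\le\delta .
$$

By (3) and the Cauchy-Schwarz inequality,

$$
h^2(P_0,P)-h^2(P_0,Q)=2\sum_x\sqrt{P_0(x)}\Big(\sqrt{Q(x)}-\sqrt{P(x)}\Big)\le2h(P,Q)\le2\sqrt\delta .
$$

Thus $\Delta(Q)\ge\Delta(P)-\delta-2\sqrt\delta$. Since $n\ge1$ and $D_m\ge1$, we have $\delta+2\sqrt\delta\le(3+2\sqrt3)D_m/n\le7D_m/n$. $\square$
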